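# The worst-case efficiency of Metropolized backward sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In conditional sequential Monte Carlo, Metropolized backward sampling and its coupled version update each state at least as often as backward sampling. Their effect on asymptotic variances was left open. We determine how large this effect can be, as a function of the number $T$ of time steps, for multinomial resampling and positive potentials of the current state. In every such model, both methods change the asymptotic variance of every square-integrable function by a factor of at most $CT$ in either direction, where $C$ is universal. With two particles, a gain and a loss of order $T$ both occur in one model with four states. With any fixed number $N\ge3$ of particles, the factor is bounded independently of $T$. This bound cannot be uniform in $N$, because a loss of order $T$ returns when $N$ is large enough compared with $T$. The general bounds need no mixing or boundedness assumption.

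*Key words and phrases:* Asymptotic variance, backward sampling, Dirichlet form, Metropolized Gibbs sampler, particle Gibbs, smallest eigenvalue.

## 1. Introduction

### 1.1 Particle Gibbs with a Metropolized backward pass

A conditional sequential Monte Carlo (CSMC) update (Andrieu, Doucet and Holenstein, 2010) surrounds a reference trajectory with $N-1$ new particles at each of $T$ time steps, and then selects one particle per step. Backward sampling (BS; Whiteley, 2010) makes these selections from the last step to the first, each by a Gibbs draw.

Corenflos (2026) replaced the Gibbs draws by the forced moves of Liu (1996), which try to leave the current index. This gives Metropolized backward sampling (M-BS) and a coupled variant (CM-BS). He proved that both are reversible, and that they improve on BS in update rate and in lag-one autocovariance for functions of one state. His Section 6 asks whether the improvement extends to all functions of the trajectory, which would order the asymptotic variances.

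### 1.2 Forced moves and parity

There is a classical reason for doubt. A forced move always flips a uniform bit, so forced moves on two bits preserve their parity, which Gibbs draws randomize.

In CSMC, however, the candidates are redrawn at each iteration, and a new particle may repeat the value of the reference. This randomness works against any conserved parity. The question is whether a model can suppress it, and the answer depends on $N$ in a way that is not monotone.

### 1.3 Contributions

Consider the largest factor by which M-BS or CM-BS can multiply an asymptotic variance of BS, over all models of Section 2.1 and all square-integrable functions. We obtain its order as $T\to\infty$.

| Number of particles | Order of the factor | Upper bound | Example |
|---|---|---|---|
| $N=2$ | $T$ | Corollary 1 | Theorem 2 |
| fixed $N\ge3$ | bounded | Corollary 1 | |
| $N\ge N_0(T)$ | $T$ | Corollary 1 | Theorem 3 |

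The same upper bounds hold for the factor by which a variance can be divided, and for $N=2$ the order $T$ is attained in that direction too. The proofs reduce the comparison with BS to a lower bound on the spectrum of the Metropolized kernels (Proposition 1), which is our main technical result (Theorem 1).

We also show that, with two particles, weakening the forced move by a fixed amount does not give domination over BS in all models (Corollary 2). All proofs are in Appendix A.

### 1.4 Related work

The closest work is Corenflos (2026), whose description of the joint law of the reference and the output we use throughout. Identity (3) below is a bilinear version of a computation in the proof of his Lemma 2. We know of no earlier upper bound on the asymptotic variances of M-BS or CM-BS in terms of those of BS that holds in all models.

A single forced move is well understood through the ordering of Peskun (1973) and Tierney (1998). Chopin and Singh (2013) applied it to the final index of CSMC. For $T=1$, both rules reduce to a multiple-try sampler which is a positive operator and dominates the Gibbs selection (Bertholom, Douc and Roueff, 2026). Theorem 2 shows that neither property survives over long horizons. Łatuszyński and Roberts (2013, Theorem 4) compared the Metropolis and Barker rules up to a factor of two, and the easy upper bound on the Dirichlet form in Proposition 1 is of the same kind.

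The parity obstruction is discussed by Neal (2024, footnote 4), and the reducibility of fixed-order Metropolis updates by Brügge, Fischer and Igel (2020). Our examples borrow the idea of multiplying two parities. What they add is a particle filter that almost always offers exactly one flip to each.

## 2. The selection rules at stationarity

### 2.1 Feynman–Kac models and conditional SMC

A *model* consists of an initial density $m_1$, transition densities $m_t$ and potentials $g_t\colon\mathsf X\to(0,\infty)$. Its target is
$$\pi(x_{1:T})=\frac1Z\,m_1(x_1)g_1(x_1)\prod_{t=2}^Tm_t(x_{t-1},x_t)g_t(x_t),\qquad 0<Z<\infty .$$
For particles $\mathbf x_t=(x_t^1,\dots,x_t^N)$, $N\ge2$, let $W_t^i\propto g_t(x_t^i)$ be the normalized weights. Put $\eta_1=m_1$ and
$$\eta_{t+1}=\sum_iW_t^i\,m_{t+1}(x_t^i,\cdot),\qquad B_t(i\mid n)=\frac{W_t^i\,m_{t+1}(x_t^i,x_{t+1}^n)}{\eta_{t+1}(x_{t+1}^n)}.$$

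The forward pass places the reference $x=x_{1:T}$ at independent uniform indices $b_1,\dots,b_T$. At time $t$, it draws the other particles, which we call *free*, independently from $\eta_t$. The backward pass selects indices $l_T,\dots,l_1$ and returns the trajectory $\tilde x_t=x_t^{l_t}$.

To treat all steps alike, add a time $T+1$ with a single state, $m_{T+1}=g_{T+1}=1$ and $b_{T+1}=l_{T+1}=1$. At time $t$, write
$$p=B_t(\cdot\mid b_{t+1}),\qquad q=B_t(\cdot\mid l_{t+1}),\qquad u_i=p_iq_i,\qquad U=\sum_iu_i .$$
A selection rule specifies a coupling $J$ of $p$ and $q$, and draws $l_t$ from $J(b_t,\cdot)/p_{b_t}$. BS takes $J(i,j)=p_iq_j$. The other two rules take, for $i\ne j$ and with $0/0=0$,
$$J(i,j)=\begin{cases}p_ip_j/(1-p_i\wedge p_j)&\text{for both rules, if }l_{t+1}=b_{t+1},\\ p_iq_j&\text{for M-BS, otherwise},\\ p_iq_j+u_iu_j/(U-u_i\wedge u_j)&\text{for CM-BS, otherwise.}\end{cases}$$

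Unless stated otherwise, $x\sim\pi$. We use three facts from Corenflos (2026, Lemmas 3 and 4 and proof of Proposition 1). First, the particles $\mathbf x=\mathbf x_{1:T}$ have density
$$\frac1Z\prod_{t=1}^T\Big\{\frac1N\sum_ig_t(x_t^i)\Big\}\prod_n\eta_t(x_t^n).\tag{1}$$
Second, given $\mathbf x$ and the later indices, $(b_t,l_t)$ has law $J$. Third, exchanging $b$ and $l$ preserves the law of $(\mathbf x,b,l)$.

The first two facts give a *restart property*. Given $\mathbf x_{1:t}$, the variables at later times are those of the same algorithm, at stationarity, for the model on the times $t+1,\dots,T$ with initial density $\eta_{t+1}$.

A tilde on a quantity or an event denotes its *mirror*, obtained by exchanging the reference and the output. For example, $\tilde p=q$.

### 2.2 A common form for the rules

An *edge* is a pair $e=\{i,j\}$ with $i<j$. For a vector $\varphi\in\mathbb R^N$ attached to the reference and a vector $\tilde\psi$ attached to the output, set
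$$\varphi_e=\sqrt{p_ip_j}\,(\varphi_i-\varphi_j),\qquad \tilde\psi_e=\sqrt{q_iq_j}\,(\tilde\psi_i-\tilde\psi_j).$$
Then $\sum_e\varphi_e^2=\operatorname{Var}_p(\varphi)$ and $\sum_e\tilde\psi_e^2=\operatorname{Var}_q(\tilde\psi)$.

**Lemma 1.** *For each of the three rules there are numbers $\theta_e\in[0,1]$, at most one of which exceeds $1/2$, such that, for $i\neq j$ and $e=\{i,j\}$,*
$$J(i,j)=p_iq_j+\theta_e\sqrt{u_iu_j},\qquad \theta_e^2\,u_j\le u_i .\tag{2}$$
*They vanish for BS. Moreover,*
$$\sum_{i,j}J(i,j)\varphi_i\tilde\psi_j=p(\varphi)q(\tilde\psi)-\sum_e\theta_e\varphi_e\tilde\psi_e .\tag{3}$$

Only one pair of particles can therefore be swapped almost deterministically at a given time.

## 3. Comparison with backward sampling

### 3.1 Dirichlet forms and the bottom of the spectrum

Let $P$ be the Markov kernel of CSMC with M-BS or CM-BS, acting on $L^2(\pi)$. Its Dirichlet form is $\mathcal E_P(f)=\frac12\mathbb E\{f(x)-f(\tilde x)\}^2$. The asymptotic variance of $f$ is
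$$v_P(f)=\int\frac{1+\lambda}{1-\lambda}\,\mu_f(\mathrm d\lambda)\in[0,\infty],$$
where $\mu_f$ is the spectral measure of $f-\pi(f)$ (Kipnis and Varadhan, 1986). We define $P_{\rm BS}$, $\mathcal E_{\rm BS}$ and $v_{\rm BS}$ in the same way, with the same model and the same $N$.

Let $\kappa=\kappa(N,T)$ be the infimum of
$$\langle h,(I+P)h\rangle=\tfrac12\,\mathbb E\{h(x)+h(\tilde x)\}^2$$
over both rules, all models with at most $T$ time steps, and all $h$ with $\|h\|=1$. Thus the spectrum of $P$ lies in $[-1+\kappa,1]$. We have $\kappa\le1$, because $P$ samples exactly from $\pi$ when $T=1$ and $g_1$ is constant.

**Proposition 1.** *For every model with $T$ time steps and every $f\in L^2(\pi)$,*
$$\frac\kappa2\,\mathcal E_{\rm BS}(f)\le\mathcal E_P(f)\le2\,\mathcal E_{\rm BS}(f).$$
*If $\kappa>0$, then also $(\kappa/4)\,v_{\rm BS}(f)\le v_P(f)\le(4/\kappa)\,v_{\rm BS}(f)$.*

The reason is that a forced move at time $t$ can only be cancelled if the later moves reverse the sign of its effect on $f$. By the restart property, $\kappa$ limits how reliably they can do so.

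### 3.2 Lower bounds

**Theorem 1.** *(a) There is a universal $c>0$ such that $\kappa(N,T)\ge c/T$ for all $N\ge2$ and $T\ge1$.*

*(b) For every $N\ge3$, there is $c_N>0$ such that $\kappa(N,T)\ge c_N$ for all $T\ge1$.*

Two sources of randomness prevent a function from changing sign at every iteration. One is a third particle which competes with the swapped pair. It gives (a) for $N\ge3$, uniformly in $N$. The other is a particle without offspring, whose position cannot be detected at later times. It gives (b), and (a) for $N=2$.

Combining Proposition 1 and Theorem 1 gives the following.

**Corollary 1.** *There is a universal $C$ such that, for all $N\ge2$, every model with $T$ time steps and every $f\in L^2(\pi)$,*
$$\frac{v_{\rm BS}(f)}{CT}\le v_P(f)\le CT\,v_{\rm BS}(f).$$
*For $N\ge3$, the factor $CT$ may be replaced by a constant which depends only on $N$.*

The same two results show that the absolute spectral gap of $P$ lies between $\kappa/2$ and $2$ times the gap of BS. In any model, either all three samplers have an absolute spectral gap or none has.

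## 4. Extremal models

Both examples consist of two *blocks* of $K$ *stages*. Each block starts as if from the state $*$, whatever the preceding state. Spare time steps are put at the beginning, with constant state $*$. The parameter $M$ is large, and $\delta>0$ is small given $M$.

A trajectory is *live* if both blocks end in $*$. A live trajectory carries one bit per stage and is determined by these bits. Let $\chi_1,\chi_2\in\{\pm1\}$ be the parities of the bits in the two blocks. Put $f_1=\chi_1$ and $f_2=\chi_1\chi_2$ on live trajectories, and $f_1=f_2=1$ elsewhere.

### 4.1 Two particles

Let $K=\lfloor T/4\rfloor$ and $\mathsf X=\{0,1,*,\dagger\}$. Stage $k$ has two steps.

1. The state $*$ moves to $1$ with probability $1/(K-k+1)$, and to $0$ otherwise.
2. The state $0$ moves to $*$. The state $1$ moves to $*$ with probability $1/M$, and to $\dagger$ otherwise.

The state $\dagger$ is absorbing within a block. The potentials are $g(0)=g(*)=1$, $g(1)=M$ and $g(\dagger)=M^2$, except that $g(\dagger)=\delta$ at the last step of a block.

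**Theorem 2.** *Let $N=2$ and $T\ge12$. For suitable $M$ and $\delta$, both M-BS and CM-BS satisfy*
$$v_P(f_1)\le\frac4T\,v_{\rm BS}(f_1),\qquad v_P(f_2)\ge\frac T{16}\,v_{\rm BS}(f_2),$$
*where all the variances are finite and positive. Moreover, $\kappa(2,T)\le2/\lfloor T/4\rfloor$.*

The free particle proposes bits until a $1$ appears, and is then trapped in $\dagger$. Except with probability about $1/K$, each block therefore offers exactly one flip. The forced move takes it, whereas BS tosses a coin.

The example also applies to other choices of the coupling $J$.

**Corollary 2.** *Let $N=2$ and $\theta\in(0,1]$. Consider a selection rule which gives a $\pi$-reversible kernel and which, whenever $l_{t+1}=b_{t+1}$ and $p=(1/2,1/2)$, chooses $l_t\ne b_t$ with probability $(1+\theta)/2$. The infimum, over horizons, models and functions, of the ratio of its Dirichlet form to that of BS is at most $1-\theta^2$.*

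### 4.2 Many particles

By Theorem 1(b), no such example exists for a fixed $N\ge3$. A large population can, however, detect whether both bits were present at the previous step.

Let $K=\lfloor T/6\rfloor$, $a_k=2/(K-k+1)$ and $\mathsf X=\{0,1,*,\dagger,\ddagger,\circ\}$. Stage $k$ has three steps.

1. The state $*$ moves to each of $0$ and $1$ with probability $a_k/N$, and to $\circ$ otherwise.
2. The state $0$ moves to $*$ with probability $1/(M\sqrt N)$, and to $\circ$ otherwise. The state $1$ moves to $*$ with probability $1/M$, to $\ddagger$ with probability $N^{-2/3}$, and to $\dagger$ otherwise.
3. The state $*$ stays in place, and $\ddagger$ moves to $\circ$.

The states $\dagger$ and $\circ$ are absorbing within a block. The potentials are
$$g(\circ)=1/M,\quad g(*)=g(1)=1,\quad g(0)=\sqrt N,\quad g(\dagger)=M,\quad g(\ddagger)=M^2,$$
except that all states other than $*$ have potential $\delta$ at the last step of a block.

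**Theorem 3.** *Let $T\ge2000$. There is $N_0(T)$ such that, for $N\ge N_0(T)$ and suitable $M$ and $\delta$, some function $f$ with $0<v_{\rm BS}(f)<\infty$ satisfies*
$$v_P(f)\ge\frac T{2000}\,v_{\rm BS}(f)$$
*for both M-BS and CM-BS. In particular, the constants $c_N$ of Theorem 1 must tend to zero as $N\to\infty$.*

## 5. Discussion

The orderings of Corenflos (2026) do not extend to all functions of the trajectory. What holds in their place is an equivalence up to a factor of order $T$, and up to a constant for each fixed $N\ge3$. The case $N=2$, where his experiments show the largest gains, is the only fixed $N$ for which the loss can be unbounded.

These are worst-case statements, and we have not optimized the constants. The examples use vanishing transition densities, very uneven potentials and functions of the whole trajectory. They do not indicate a loss for additive functionals in well-mixing models.

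We have not determined the rate at which the best $c_N$ decays, nor whether the comparison of spectral gaps is sharp. Other resampling schemes and potentials of two states are not covered.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

According to the case, $\theta_e$ equals
$$0,\qquad \frac{p_i\wedge p_j}{1-p_i\wedge p_j}\quad(\text{with }q=p),\qquad\text{or}\qquad\frac{\sqrt{u_iu_j}}{U-u_i\wedge u_j}.$$
The denominators are at least $p_i\vee p_j$ and $u_i\vee u_j$, respectively. This gives $\theta_e\le1$ and (2).

Fix an edge carrying the two largest entries of $u$. For every other edge, the denominators are at least $p_i+p_j$ and $u_i+u_j$, so that $\theta_e\le1/2$.

Finally, the matrix $J(i,j)-p_iq_j$ is symmetric and its rows sum to zero, which gives (3). ∎

### A.2 Proof of Proposition 1

In this proof, let $f_t=\mathbb E\{f(x)\mid\mathbf x,b_{t:T},l_{t:T}\}$. By induction, $f_t$ is a function of $(\mathbf x_{1:t-1},x_{t:T})$ which does not depend on the rule. Indeed, $f_{t+1}=p(\varphi)$, where $\varphi_i$ is the value of $f_t$ with $x_t^i$ in place of $x_t$.

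The sequence $f_t-\tilde f_t$ is a backward martingale which vanishes at $T+1$. By orthogonality of its increments and (3),
$$2\mathcal E_P(f)=\sum_{t=1}^T\sum_e\mathbb E\big(\varphi_e^2+\tilde\varphi_e^2+2\theta_e\varphi_e\tilde\varphi_e\big).$$
The same formula with $\theta_e=0$ gives $2\mathcal E_{\rm BS}(f)$, and $\mathbb E\varphi_e^2=\mathbb E\tilde\varphi_e^2$ does not depend on the rule. The upper bound follows from $\theta_e\le1$.

For the lower bound, each integrand equals
$$(1-\theta_e)(\varphi_e^2+\tilde\varphi_e^2)+\theta_e(\varphi_e+\tilde\varphi_e)^2\ \ge\ \tfrac12(\varphi_e+\tilde\varphi_e)^2 .$$
Given $\mathbf x_{1:t}$, the variable $\varphi_e$ is a function of $x_{t+1:T}$. The restart property therefore gives $\frac12\mathbb E(\varphi_e+\tilde\varphi_e)^2\ge\kappa\,\mathbb E\varphi_e^2$ for $t<T$. For $t=T$, this holds because $\varphi_e=\tilde\varphi_e$. Summing proves the lower bound.

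Now let $\pi(f)=0$. The spectral theorem gives the standard formula
$$v_P(f)+\|f\|^2=2\sup_h\{2\langle f,h\rangle-\mathcal E_P(h)\},\tag{4}$$
and likewise for BS. Under BS, $b$ and $l$ are independent and identically distributed given $\mathbf x$. Hence $P_{\rm BS}$ is positive and $v_{\rm BS}(f)\ge\|f\|^2$. By (4),
$$v_P(f)\le(2/\kappa)\{v_{\rm BS}(f)+\|f\|^2\}\le(4/\kappa)\,v_{\rm BS}(f).$$
Conversely, (4) gives $v_{\rm BS}(f)\le2v_P(f)+\|f\|^2$, and the bound on the spectrum gives $v_P(f)\ge\kappa\|f\|^2/2$. Since $\kappa\le1$, we obtain $v_{\rm BS}(f)\le(4/\kappa)v_P(f)$. ∎

### A.3 Proof of Theorem 1(a) for $N\ge3$

We encode the size of $h$ as the length of a planar vector, and its sign as the direction. For $z=(\alpha,\beta)$ and $z'=(\alpha',\beta')$ in the cone $\{\alpha\le2\beta,\ \beta\le2\alpha\}$, let
$$\Gamma(z,z')=\alpha\beta'+\beta\alpha'\in[0,|z||z'|],\qquad s(z)=\frac{\alpha^2}{|z|^2}-\frac12\in\Big[-\frac3{10},\frac3{10}\Big],$$
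with $s(0)=0$. Both coordinates of $z$ lie between $|z|/\sqrt5$ and $2|z|/\sqrt5$.

Let $\|h\|=1$ and $z_1=(2h^++h^-,\,h^++2h^-)/\sqrt5$, evaluated at $x$. Then $|z_1|=|h(x)|$ and
$$\Gamma(z_1,\tilde z_1)\ge-h(x)h(\tilde x).\tag{5}$$

We define $z_t$ recursively as a function of $(\mathbf x_{1:t-1},x_{t:T})$ with values in the cone. Let $z^i=(\alpha_i,\beta_i)$ be the value of $z_t$ with $x_t^i$ in place of $x_t$, and put
$$\hat z=(\hat\alpha,\hat\beta)=\big(p(\alpha^2)^{1/2},\,p(\beta^2)^{1/2}\big),\qquad r_i=\frac{p_i|z^i|^2}{|\hat z|^2},\qquad\phi_{ij}=\{s(z^i)-s(z^j)\}^2,$$
with $r=p$ if $\hat z=0$. Note that $s(\hat z)=\sum_ir_is(z^i)$. Then set
$$\tau=\sum_{i,j,k\text{ distinct}}r_ir_jr_k\phi_{ij}\phi_{ik}\in[0,1],\qquad z_{t+1}=(1-\tau/64)^{1/2}\,\hat z .$$

*Step 1: $\mathbb E\Gamma(z_t,\tilde z_t)$ is nondecreasing in $t$.* Condition on $\mathbf x$ and the indices after $t$. Write $\hat z'=(\hat\alpha',\hat\beta')$ for the mirror of $\hat z$, and $\hat\Gamma=\Gamma(\hat z,\hat z')$. We may assume that neither vector is zero.

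Choose $e^*$ such that $\theta_e\le1/2$ for $e\ne e^*$. Let $L_\alpha=\sum_{e\ne e^*}\alpha_e^2$, define $L_\beta$ likewise, and put $L=L_\alpha+L_\beta$. By (3) and the Cauchy–Schwarz inequality,
$$\sum_{i,j}J(i,j)\alpha_i\tilde\beta_j\le(\hat\alpha^2-L_\alpha/2)^{1/2}\hat\beta'\le\hat\alpha\hat\beta'-\frac{L_\alpha\hat\beta'}{4\hat\alpha}.$$
Moreover, $\hat\beta'/\hat\alpha\ge|\hat z'|/(2|\hat z|)\ge\hat\Gamma/(2|\hat z|^2)$. Adding the same bound with the coordinates exchanged gives
$$\sum_{i,j}J(i,j)\Gamma(z^i,\tilde z^j)\le\Big(1-\frac L{8|\hat z|^2}\Big)\hat\Gamma.\tag{6}$$

We claim that, for every $k$,
$$\sum_jr_kr_j\phi_{kj}\le|\hat z|^{-2}\sum_jp_kp_j|z^k-z^j|^2.\tag{7}$$
First, $\phi_{kj}$ is at most the squared sine of the angle between $z^k$ and $z^j$. Take orthonormal coordinates in which $z^k=(a,0)$ with $a\ge0$. Let $\rho_1,\rho_2$ be the root mean squares under $p$ of the two coordinates of $z^j$, so that $\rho_1^2+\rho_2^2=|\hat z|^2$. The left side of (7) is at most $p_ka^2\rho_2^2/|\hat z|^4$. The right side is at least $p_k\{(a-\rho_1)^2+\rho_2^2\}/|\hat z|^2$. Applying Cauchy–Schwarz to $a\rho_2=\rho_1\rho_2+\rho_2(a-\rho_1)$ proves (7).

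In each term of $\tau$, one of the edges $\{i,j\}$ and $\{i,k\}$ differs from $e^*$. Since $\phi\le1$, (7) yields
$$\tau\le4\sum_{k\notin e^*}\sum_jr_kr_j\phi_{kj}\le8L/|\hat z|^2 .$$
The left side of (6) is thus at most $(1-\tau/64)\hat\Gamma$. The mirror argument bounds it by $(1-\tilde\tau/64)\hat\Gamma$. The geometric mean of these two bounds is $\Gamma(z_{t+1},\tilde z_{t+1})$.

*Step 2: averaging the direction reduces the length.* Let
$$S_t=\mathbb E|z_t|^2\le1,\qquad V_t=\mathbb E\Big(|\hat z|^2\sum_{i<j}r_ir_j\phi_{ij}\Big).$$
Put $a_{ij}=r_j\phi_{ij}\mathbf 1\{r_j\le r_i\}$, $A_i=\sum_ja_{ij}$ and $A_i'=\sum_{j\ne k}a_{ij}a_{ik}$. Since $|\hat z|^2r_i=p_i|z^i|^2$ and $b_t$ has conditional law $p$,
$$V_t\le\mathbb E(|z_t|^2A_{b_t}),\qquad 64(S_t-S_{t+1})=\mathbb E(|\hat z|^2\tau)\ge\mathbb E(|z_t|^2A'_{b_t}).$$

Now condition on $x$, $b$ and $\mathbf x_{1:t-1}$, with $z_t\ne0$, and relabel so that $b_t=1$. With $w_j=r_j/r_1$, the pairs $(w_j,\phi_{1j})$, $j\ge2$, are independent and identically distributed. Let $\mu$ be the conditional mean of $w_2\phi_{12}\mathbf 1\{w_2\le1\}$, and let $R=\sum_{j\ge4}w_j$. Conditionally,
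$$\mathbb EA_1\le(N-1)\mu\,\mathbb E(1+R)^{-1},\qquad \mathbb EA_1'\ge(N-1)(N-2)\mu^2\,\mathbb E(3+R)^{-2}\ge\frac{(\mathbb EA_1)^2}{18}.$$
The last inequality uses Jensen's inequality and $N\ge3$. Removing the conditioning by Cauchy–Schwarz gives
$$V_t^2\le1152\,(S_t-S_{t+1}).\tag{8}$$

*Step 3: conclusion.* Let $\Phi_t=\mathbb E\{|z_t|^2s(z_t)^2\}$, so that $\Phi_1=0.09$. We have $\Phi_t=\mathbb E\{|\hat z|^2s(\hat z)^2\}+V_t$, and hence
$$\Phi_{t+1}\ge\Phi_t-V_t-0.09\,(S_t-S_{t+1}).$$
With $d=1-S_{T+1}$, (8) gives $\Phi_{T+1}\ge0.09(1-d)-\sqrt{1152\,Td}$.

Finally, $z_{T+1}=\tilde z_{T+1}$, and $\Gamma(z,z)=|z|^2\{1-4s(z)^2\}^{1/2}\le|z|^2\{1-2s(z)^2\}$. By (5) and Step 1,
$$\langle h,(I+P)h\rangle\ge d+2\Phi_{T+1}.$$
Either $d\ge10^{-6}/T$ or $\Phi_{T+1}\ge0.05$. Therefore $\kappa\ge10^{-6}/T$. ∎

### A.4 Proof of Theorem 1(b), and of Theorem 1(a) for $N=2$

Here $c$ and $C$ denote positive constants which depend only on $N$ and may change from line to line.

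We hide at most one particle at each time. Given $(\mathbf x,b,l)$, draw independent marks $\zeta_t\in\{0,\dots,N\}$, $t\le T$, with
$$\mathbb P(\zeta_t=j\mid\mathbf x,b,l)=\frac1{2N}\prod_{n=1}^N\{1-B_t(j\mid n)\},\qquad j\ge1 .$$
The visible data at time $t$ are $y_t=(\zeta_t,(x_t^n)_{n\ne\zeta_t})$. Let $\nu_{t+1}$ be defined like $\eta_{t+1}$, from the visible particles only. If $\zeta_t=j\ge1$, then
$$\eta_{t+1}(x_{t+1}^n)\{1-B_t(j\mid n)\}=(1-W_t^j)\,\nu_{t+1}(x_{t+1}^n).\tag{9}$$
The probability of $\zeta_t=0$ lies in $[1/2,1]$. Multiplying (1) by the probabilities of the marks and using (9) therefore gives two properties.

- Given $y_{1:t}$, the particles $\mathbf x_{1:t}$ are independent of all the variables at later times.
- Given $y_{1:t}$, the law of these later variables has a density in $[1/2,2]$ with respect to their law for the model started at time $t+1$ from $\nu_{t+1}$.

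Let $\mathcal H_t$ be generated by $y_{1:t-1}$ and $(\mathbf x_s,\zeta_s,b_s,l_s)_{s\ge t}$. These $\sigma$-fields decrease with $t$.

**Lemma 2.** *For any model and any $h\in L^2(\pi)$, let $Y=h(x)+h(\tilde x)$ and*
$$D=\mathbb E\operatorname{Var}\{h(x)\mid\mathcal H_2\},\qquad\Lambda=\mathbb E\operatorname{Var}(Y\mid\mathcal H_2).$$
*Then $D\le C\Lambda$ if $N\ge3$, and $D\le C(\|h\|\sqrt\Lambda+\mathbb EY^2)$ if $N=2$.*

We first deduce the theorem. Let $\|h\|=1$ and $h_t=\mathbb E\{h(x)\mid\mathcal H_t\}$. By the first property and induction, $h_t$ is a function of $(y_{1:t-1},x_{t:T})$, and $\mathbb E(Y\mid\mathcal H_t)=h_t+\tilde h_t$.

Let $D_t$ and $\Lambda_t$ be the expected conditional variances of $h_t$ and $h_t+\tilde h_t$ given $\mathcal H_{t+1}$. Since $h_{T+1}=\tilde h_{T+1}$,
$$1=\mathbb Eh_{T+1}^2+\sum_tD_t,\qquad\mathbb EY^2=4\,\mathbb Eh_{T+1}^2+\sum_t\Lambda_t .$$
An expected conditional variance is a minimal mean squared prediction error. A change of density within $[1/2,2]$ therefore changes it by a factor of at most two. By the second property, we may apply Lemma 2 to $h_t$ given $y_{1:t-1}$, and then average.

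For $N\ge3$, this gives $D_t\le C\Lambda_t$, so that $1\le C\,\mathbb EY^2$. For $N=2$, it gives $D_t\le C(\sqrt{\Lambda_t}+\mathbb EY^2)$, by the Cauchy–Schwarz and Jensen inequalities. Summing yields
$$1\le C\big(\sqrt{T\,\mathbb EY^2}+T\,\mathbb EY^2\big),$$
so that $\mathbb EY^2\ge c/T$. ∎

**Proof of Lemma 2.** We drop the time index $1$ and write
$$\xi=x_{2:T},\qquad G_i=g_1(x^i),\qquad w_i=G_i\,m_2(x^i,x_2),\qquad\varphi_i=h(x^i,\xi),\qquad\Delta=\varphi_1-\varphi_2 .$$
We also draw an extra particle $x^0\sim m_1$, independently of everything else. The law of $(x^{0:N},\xi)$ is $N^{-1}(w_1+\dots+w_N)\,\mathrm d\lambda$, where
$$\lambda=m_1^{\otimes(N+1)}\otimes\Big\{Z^{-1}g_2(x_2)\prod_{t\ge3}m_t(x_{t-1},x_t)g_t(x_t)\,\mathrm d\xi\Big\}.$$
In particular, $\|h\|^2=\int w_2\varphi_2^2\,\mathrm d\lambda$.

*Step 1: reduction to one edge.* Let $D_0=\mathbb E\operatorname{Var}_p(\varphi)<\infty$. Predict $h(x)$ by the mean of $\varphi$ under $p$ conditioned on the visible indices. If $\zeta=j\ge1$, the squared distance of this predictor from $p(\varphi)$ is at most $\operatorname{Var}_p(\varphi)/(1-p_j)$. This mark has conditional probability at most $(1-p_j)/(2N)$. Hence $D\le\frac32D_0$.

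From now on, $e=\{1,2\}$ and $O=\{G_2\le G_1\}$. By exchangeability of the particles,
$$D_0\le N^2\,\mathbb E(\varphi_e^2\mathbf 1_O),\qquad\varphi_e^2=p_1p_2\Delta^2 .$$

*Step 2: controlled events.* Call an event $A$ *controlled* if $\mathbb E(\varphi_e^2\mathbf 1_A)\le C\Lambda$. Conditioning also on $\mathbf x$ and using (3),
$$\Lambda\ge\sum_{e'}\mathbb E\big(\varphi_{e'}^2+\tilde\varphi_{e'}^2-2\theta_{e'}\varphi_{e'}\tilde\varphi_{e'}\big).$$
Each integrand is at least $(1-\theta_{e'})\varphi_{e'}^2$, and also at least $\frac12(\varphi_{e'}-\tilde\varphi_{e'})^2$. This has three consequences.

(i) The event $\{\theta_e\le1/2\}$ is controlled.

(ii) For any event $A$, $\mathbb E(\varphi_e^2\mathbf 1_{\tilde A})\le2\,\mathbb E(\varphi_e^2\mathbf 1_A)+4\Lambda$. In particular, mirrors of controlled events are controlled.

(iii) For $k\ge3$ and any threshold $c$, the events $\{p_k\ge c\}$ and $\{q_k\ge c\}$ are controlled. Indeed, $p_k\varphi_e^2\le2\varphi_{\{1,k\}}^2+2\varphi_{\{2,k\}}^2$, and these two edges have $\theta\le1/2$ whenever $\theta_e>1/2$. Now use (i) and (ii).

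*Step 3: redrawing the hidden particle.* A prime denotes a quantity computed with $x^0$ in place of $x^2$, all later variables being unchanged. Thus $\varphi_1'=\varphi_1$ and $\varphi_2'=\varphi_0$. Define
$$H=\{G_0\vee G_2\le G_1+G_3+\dots+G_N\},$$
$$F=\{\zeta=2\}\cap\{B(2\mid n)\vee B'(2\mid n)\le4/5\text{ for all }n\ne b_2\}.$$
On $H$, the normalized weight $W^2$ of the second particle and its primed version are at most $1/2$.

By (1) and (9), given $\mathcal H_2$ and $\zeta=2$, the hidden particle has density proportional to $(1-W^2)^{N-1}$ with respect to $m_1$. This density is at least $2^{1-N}$ where $W^2\le1/2$. Write the conditional variance of $Y$ as half the mean squared difference between two conditionally independent copies. Keep only the outcomes in which $(b_1,l_1)$ is $(2,1)$ in the first copy and $(i,1)$ in the second. The outputs then agree, so that
$$\mathbb E\big\{\mathbf 1_{H\cap F}\,J(2,1)\,J'(i,1)\,(\varphi_2-\varphi_i')^2\big\}\le C\Lambda,\qquad i=1,2.\tag{10}$$

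We next bound the probability of $F$ on $H$. By (9), the factor $1-B(2\mid n)$ turns the law $\eta_2$ of a free particle into $(1-W^2)\nu_2$. Under $\nu_2$, the odds $B(2\mid n)/\{1-B(2\mid n)\}$ have mean at most $W^2/(1-W^2)\le1$, and the same bound of one holds for the primed odds. By Markov's inequality, both are at most $4$ with probability at least $1/2$. Hence
$$\mathbb P(F\mid x^{0:N},\xi)\ge\frac{1-p_2}{2N\,4^{N-1}}\qquad\text{on }H.\tag{11}$$
Note also that, on $F$, we have $q_2\le p_2\vee\frac45$ and $q_2'\le p_2'\vee\frac45$.

*Step 4: the case $N\ge3$.* Let $\varepsilon=1/(50N)$ and
$$A=O\cap\{w_2\le3w_1\}\cap\{w_k\le\varepsilon w_1\text{ for all }k\ge3\}.$$
Outside controlled events, $\theta_e>1/2$ and $p_k,q_k<\varepsilon/4$ for all $k\ge3$. Then $p_1\vee q_1\ge1/4$, since otherwise $u_1<1/16$ and $u_2>1/4$, contradicting (2). Thus $O$ is covered by $A$, $\tilde A$ and controlled events. By (ii),
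$$D_0\le C\Lambda+3N^2\,\mathbb E(\varphi_e^2\mathbf 1_A).\tag{12}$$

Let $A^*=A\cap\{w_0\le\varepsilon w_1,\ G_0\le G_3\}$, which is contained in $H$. On $A^*\cap F\cap\{q_k\le\varepsilon\text{ for all }k\ge3\}$, we have
$$q_1\ge0.18,\qquad q_1'=(1-q_2')\frac{q_1}{1-q_2}\ge0.2\times0.9,\qquad p_1'\ge\frac{50}{51}.$$
On this event, $J(2,1)\ge0.18\,p_2$ and, by (2) and Cauchy–Schwarz,
$$J'(1,1)\ge\sqrt{p_1'q_1'}\,\Big(\sqrt{p_1'q_1'}-\sqrt{1-p_1'}\Big)\ge\frac1{10}.$$
By (10) with $i=1$ and by (iii), $A^*\cap F$ is controlled. Since $p_2\le3/4$ on $A^*$, (11) shows that $A^*$ is controlled.

Let $\sigma=\sigma(x^1,\xi)$ be the probability that $w_0\le\varepsilon w_1$ when $x^0\sim m_1$, and let
$$\mathrm d\mu=\frac1N\,\mathbf 1_O\,\mathbf 1\{w_2\le3w_1\}\,\frac{w_1w_2}{w_1+w_2}\,\Delta^2\,\mathrm d\lambda .$$
The total mass of $\mu$ is at most $D_0$, because
$$\Big(\sum_{i=1}^Nw_i\Big)\operatorname{Var}_p(\varphi)=\min_a\sum_{i=1}^Nw_i(\varphi_i-a)^2\ge\frac{w_1w_2}{w_1+w_2}\Delta^2 .$$
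Integrating out $x^0,x^3,\dots,x^N$ gives
$$\mathbb E(\varphi_e^2\mathbf 1_A)\le\int\sigma^{N-2}\,\mathrm d\mu,\qquad\frac14\int\sigma^{N-1}\,\mathrm d\mu\le\mathbb E(\varphi_e^2\mathbf 1_{A^*})\le C\Lambda .$$
The factor $1/4$ comes from $\sum_{i=1}^Nw_i\le2(w_1+w_2)$ on $A$ and from the exchangeability of $x^0$ and $x^3$ under $\lambda$.

Because $N\ge3$, we have $\sigma^{N-2}\le(6N^2)^{-1}+6N^2\sigma^{N-1}$. Substituting in (12) gives $D_0\le C\Lambda+D_0/2$, as required.

*Step 5: the case $N=2$.* Let $\rho=p_1/p_2$, and let $n$ be the free index at time $2$. On $O$, given $(x^{1:2},\xi)$, the variable $B(1\mid n)$ has mean $W^1\ge1/2$. It is therefore at least $1/3$ with probability at least $1/4$. When this happens and $\rho\ge8$, we have $\tilde\rho\ge1/2$, and so $\theta_e\le1/2$ by (2). Hence $O\cap\{\rho\ge8\}$ is controlled, and so is its mirror.

On the rest of $O$, $\theta_e>1/2$ implies $\rho\tilde\rho>1/4$, again by (2). With $R=O\cap\{1/32\le\rho\le8\}$, it follows that
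$$D_0\le C\Lambda+C\,\mathbb E(\Delta^2\mathbf 1_{R\cap\tilde R}).$$

Let $d=|\varphi_1+\tilde\varphi_2|+|\varphi_2+\tilde\varphi_1|$. On $R\cap\tilde R$, both $J(1,2)$ and $J(2,1)$ are at least $c$, so that $\mathbb E(d^2\mathbf 1_{R\cap\tilde R})\le C\,\mathbb EY^2$. We have $|\Delta|\le|\tilde\Delta|+d$ and $|\Delta|\le|\varphi_2|+|\tilde\varphi_2|+d$. With $\psi=|\Delta|\wedge|\varphi_2|$, these give $|\Delta|\le\psi+\tilde\psi+d$. Since $\Lambda\le\mathbb EY^2$,
$$D_0\le C\,\mathbb EY^2+C\,\mathbb E(\psi^2\mathbf 1_R).\tag{13}$$

Let $a(x^2,\xi)=\int\psi^2\mathbf 1_R\,m_1(\mathrm dx^1)$, so that $\mathbb E(\psi^2\mathbf 1_R)\le5\int w_2a\,\mathrm d\lambda$. Write $a^2$ as a double integral over $x^0$ and $x^1$, and order these two points by their potentials. This gives
$$a^2\le2\varphi_2^2\iint\mathbf 1_{R^*}(\varphi_0-\varphi_2)^2\,m_1(\mathrm dx^0)\,m_1(\mathrm dx^1),$$
where $R^*=\{G_2\le G_0\le G_1\}\cap\{w_0/w_2,\ w_1/w_2\in[1/32,8]\}$ is contained in $H$.

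On $R^*$, all entries of $p$ and $p'$ are at least $1/257$. On $R^*\cap F$, so are $q_1$ and $q_1'$. Thus (10) with $i=2$ and (11) give
$$\int w_2\mathbf 1_{R^*}(\varphi_0-\varphi_2)^2\,\mathrm d\lambda\le C\Lambda .$$
By Cauchy–Schwarz, $\int w_2a\,\mathrm d\lambda\le C\|h\|\sqrt\Lambda$. Substituting in (13) completes the proof. ∎

### A.5 Proofs of Theorem 2 and Corollary 2

Let $\delta\to0$ and then $M\to\infty$. As $\delta\to0$, the target concentrates on the live trajectories. Their bits become independent, with bit $k$ of a block equal to $1$ with probability $1/(K-k+1)$. A live reference gives a live output in this limit, because the backward pass selects $*$ at the end of each block, and $\dagger$ cannot precede another state within a block.

Consider one block as $M\to\infty$. The free particle draws independent bits until the first stage at which either particle equals $1$. It then moves to $\dagger$ and remains there. Let $k$ be the position of the first $1$ in the reference. Let $k'$ be that of the first $1$ in the sequence of bits which the free particle would draw if it were never stopped. Then $k'$ is uniform on $\{1,\dots,K\}$.

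If $k'=k$, the block is unchanged. Otherwise, the particles carry different bits at stage $k\wedge k'$, and no other bit can change. At the second step of this stage only the reference equals $*$, so that $l=b$ there. At the first step $p=(1/2,1/2)$, since $g(0)m(0,*)=g(1)m(1,*)$. Both Metropolized rules flip the bit, and BS flips it with probability $1/2$.

Let $Q$ be the resulting kernel of one block under the Metropolized rules. The limiting kernels of the whole trajectory are $Q\otimes Q$ and, for BS, $\{(I+Q)/2\}^{\otimes2}$. The kernel $Q$ is reversible, holds with probability $1/K$, and can delete the first $1$ of any string unless it is the last bit. Both product kernels are therefore irreducible.

The parity $\chi$ of a block satisfies $Q\chi=(-1+2/K)\chi$. Hence $f_1$ and $f_2$ are eigenfunctions of both limits, with eigenvalues $-1+2/K$ and $(1-2/K)^2$ for $P$, and $1/K$ and $1/K^2$ for BS. Their asymptotic variances are
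$$v_P(f_1)=\frac1{K-1},\qquad v_{\rm BS}(f_1)=\frac{K+1}{K-1},$$
$$v_P(f_2)=\frac{(K-1)^2+1}{2(K-1)},\qquad v_{\rm BS}(f_2)=\frac{K^2+1}{K^2-1}.$$
The first ratio is $1/(K+1)<4/T$. Since $K\ge3$, the second is at least $(K+1)/4>T/16$.

It remains to justify the limits. On a finite state space, the asymptotic variance is continuous at every transition matrix with a single recurrent class. This follows from its expression through $(I-P+\Pi)^{-1}$, where the rows of $\Pi$ are the stationary law.

For fixed $M$, the free particle follows any given live trajectory with probability bounded below as $\delta\to0$. The backward pass then selects it with probability bounded below, because $J(i,j)\ge p_iq_j$ for $i\ne j$. Every limit point as $\delta\to0$ thus has the live trajectories as its only recurrent class. The limits as $M\to\infty$ are irreducible on this class. The strict inequalities therefore persist for suitable $M$ and $\delta$. Finally, $\langle f_1,(I+P)f_1\rangle\to2/K$, which bounds $\kappa(2,T)$.

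For Corollary 2, the output is again live in the limit, since $J(i,j)\le q_j$ for any coupling. The kernel of one block is now $\frac{1-\theta}2I+\frac{1+\theta}2Q$. The ratio of the Dirichlet forms at $f_2$ tends to
$$\frac{1-\{\theta-(1+\theta)/K\}^2}{1-K^{-2}},$$
which tends to $1-\theta^2$ as $K\to\infty$. ∎

### A.6 Proof of Theorem 3

Fix $T$ and let $\delta\to0$, then $M\to\infty$, and then $N\to\infty$. As before, the reference and the output are live in the limit.

Call a stage *open* if all free particles at its first step are drawn from the transition out of $*$. The first stage of each block is open. In an open stage $k$, the numbers of free particles equal to $0$ and to $1$ converge to independent Poisson variables of mean $a_k$. At the second step, all free particles descend from bits, and none equals $*$. With probability tending to one, the stage then continues as follows, where the bit of the reference counts as present.

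- If only $0$ is present, the free particles equal $\circ$ at the second step and $*$ at the third. The next stage is open.
- If only $1$ is present, about $N^{1/3}$ particles equal $\ddagger$ at the second step. All free particles equal $\circ$ at the third, so that the next stage descends from the reference and is open.
- If both bits are present, a free particle descends from a $1$ with probability of order $N^{-1/2}$. Some particle equals $\dagger$, and none equals $\ddagger$, whose expected number is of order $N^{-1/6}$. The free particles then equal $\dagger$ until the end of the block.

A block can therefore change only at the first stage at which both bits are present. Call the block *successful* if this stage exists and exactly one free particle carries a bit there. In that case $l=b$ at the second step, and $p$ is uniform on the two particles carrying bits at the first. Both Metropolized rules flip the parity of the block, and BS flips it with probability $1/2$.

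In an open stage, the limiting probability of at least two free bits, one of them opposite to the reference, is at most $2a_k^2$. Moreover,
$$\exp\Big(-\sum_{j<k}a_j\Big)\le\Big(\frac{K-k+2}{K+1}\Big)^2,\qquad1\le k\le K+1 .$$
The limiting probability that a block is not successful is thus at most
$$\frac1{(K+1)^2}+\sum_{k=1}^K\Big(\frac{K-k+2}{K+1}\Big)^2\frac8{(K-k+1)^2}\le\frac{32}{K+1}\le\frac{192}T .$$

When both blocks are successful, $f_2$ is unchanged under $P$ and changes sign with probability $1/2$ under BS. In the limit, $\mathcal E_P(f_2)\le768/T$ and $\mathcal E_{\rm BS}(f_2)\ge1-384/T\ge1/2$. For all large $N$ and suitable $M$ and $\delta$, we obtain
$$L:=\mathcal E_{\rm BS}(f_2)/\mathcal E_P(f_2)\ge T/2000\ge1 .$$

Take $f=(I-P_{\rm BS})f_2$, which is centred and nonzero. Then $v_{\rm BS}(f)+\|f\|^2=2\mathcal E_{\rm BS}(f_2)<\infty$. Restricting the supremum in (4) to multiples of $f_2$ gives
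$$v_P(f)+\|f\|^2\ge\frac{2\,\mathcal E_{\rm BS}(f_2)^2}{\mathcal E_P(f_2)}=L\,\{v_{\rm BS}(f)+\|f\|^2\}.$$
Since $L\ge1$, it follows that $v_P(f)\ge L\,v_{\rm BS}(f)$. By Proposition 1, $\kappa(N,T)\le8000/T$ for $N\ge N_0(T)$, so that $c_N\to0$. ∎
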